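\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Ass}{Assumption}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pw}[1]{\left\lfloor #1\right\rceil}

\begin{document}

\title{Optimal accuracy of continuous estimators for enclosing multiple moving targets: a network comparison approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Followers that enclose moving targets must estimate the targets' geometric center through a network. We determine the best worst-case accuracy of this estimate when the target speeds are at most $\beta$, the link noise is bounded, the estimator's vector field has a given concave modulus of continuity $\omega$ with $\sup\omega>2\beta$, and its output has gain at most one in its state. Errors and moduli are measured in the maximum norm. On every fixed connected undirected network, the optimum is given exactly by a comparison system with one scalar per follower. No estimator in the class does better, and a time-periodic one designed for the network comes arbitrarily close in finite time. Without noise, the optimum is bounded over all networks if and only if $\int_0^1 ds/\omega(s)<\infty$. For $\omega(s)=ks^{1/\alpha}$ with $\alpha>1$, its supremum is $(2\beta/k)^\alpha/(2\alpha-2)$. By contrast, the error of Zhang's fractional-power estimator grows like $n^{\alpha+1}$ on a path of $n$ followers. For noiseless links, we remove this growth with $O(\log n)$ additional states per follower.
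\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{team} of robots can guard a group of targets by circling around their geometric center. Each robot, called a follower, usually sees only some of the targets. The center must then be estimated cooperatively, and the error of this estimate is passed on to the formation.

Distributed estimators for static targets were used in \cite{chen2010}. For moving targets, the task is a case of dynamic average consensus. The standard linear algorithms have an error bound that deteriorates with the connectivity of the graph \cite{kia}. Signum couplings give exact tracking in finite time under a speed bound \cite{chen2012,shi}, but they dither. Higher-order sliding modes alleviate the dithering, while requiring a bound on a higher derivative and retaining a discontinuous term \cite{edcho}.

Zhang \cite{zhang} replaced the signum by a continuous power $1/\alpha<1$ with gain $k_e$, a coupling known from finite-time consensus \cite{wang}. The error threshold derived there can be taken arbitrarily close to $(2\beta/k_e)^\alpha$, where $\beta$ bounds the target speeds. Remarkably, this value does not involve the network. Reducing the error is left in \cite{zhang} as future work.

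However, these works analyze particular algorithms. They do not say how much error is forced by continuity itself, or whether that error must grow with the network. Performance limits are known for linear networks under stochastic disturbances \cite{bamieh}, for discrete-time vehicle chains \cite{farnam}, and for averaging in open multi-agent systems \cite{monnoyer}. They do not cover the present setting, where the equations are nonlinear and a signal can reach every follower instantly, although with a very small amplitude. To our knowledge, no matching lower and upper bounds have been published for it.

This paper supplies such bounds for estimators with modulus $\omega$ and output gain at most one, in the maximum norm (Definition~\ref{def:est}). There are three contributions.
\begin{enumerate}
\item The exact optimal accuracy on every fixed connected undirected network and for every bound on the link noise (Theorem~\ref{th:exact}). The lower bound allows any state dimension and continuous time dependence. The matching estimator is large, and uses a common clock and knowledge of the network.
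\item Explicit laws for the dependence on the network (Theorems~\ref{th:law} and~\ref{th:sup}). Without noise and for $\omega(s)=ks$, targets at distance $D$ cause an error asymptotic to $\beta D/(\mathrm{e}k)$. For $\omega(s)=ks^{1/\alpha}$, the noiseless optimum never exceeds $(2\beta/k)^\alpha/(2\alpha-2)$, and this constant is sharp. Small link noise $\nu$ adds a term of order $\beta D\nu^{1-1/\alpha}/k$.
\item A counterexample to the threshold of \cite{zhang}, already with four followers, and a time-invariant modification of that estimator whose error has the optimal order on all noiseless networks (Theorems~\ref{th:path} and~\ref{th:small}).
\end{enumerate}

Several tools are classical. Comparing two hard-to-distinguish signals is the usual lower bound in optimal recovery \cite{micchelli}; see \cite{seeber} for its use with differentiators. Weighting states exponentially by distance is the idea behind Lieb--Robinson bounds \cite{lieb}. The integral criterion is Osgood's uniqueness condition \cite{osgood}. Our optimal estimator combines a bank of monitoring signals, as in supervisory control \cite{morse}, with McShane's extension formula \cite{mcshane}.

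\section{Preliminaries}

Throughout, $\|\cdot\|$ is the maximum norm, $a_+=\max\{a,0\}$, and $\sat_K$ clips each component to $[-K,K]$.

\begin{Def}
A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $s>0$ we write $\theta(s)=s/\omega(s)$.
\end{Def}

By concavity, $\theta$ is nondecreasing, $\omega$ grows at most linearly, and
\begin{equation}\label{eq:mod}
\omega(2s)\le2\omega(s),\qquad |\omega(s)-\omega(s')|\le\omega(|s-s'|).
\end{equation}
For a given $\alpha>1$, let $\pw{a}=\operatorname{sgn}(a)|a|^{1/\alpha}$, applied componentwise. Treating equal and opposite signs separately gives
\begin{equation}\label{eq:pw}
|\pw{a}-\pw{a'}|\le2\left(|a-a'|/2\right)^{1/\alpha}.
\end{equation}

\begin{lemma}[Osgood \cite{osgood}]\label{lem:osg}
If $\int_0^1ds/\omega(s)=\infty$, the only nonnegative solution of $\dot W=\omega(W)$, $W(0)=0$, is $W=0$.
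\end{lemma}

\section{Problem formulation}

Consider $m$ targets with positions $p_j(t)\in\mathbb R^2$ and center $\bar p=\frac1m\sum_jp_j$, and $n$ followers. Follower $i$ has a set $N_i$ of neighbors and a set $O_i$ of targets whose positions enter its equations directly. Let $J_i$ be the set of the other targets.

\begin{Ass}\label{as:1}
The communication graph is fixed, undirected and connected. The sets $O_i$ are fixed, and every target belongs to at least one of them.
\end{Ass}

\begin{Ass}\label{as:2}
The target trajectories are Lipschitz, with Euclidean speed at most a known $\beta>0$.
\end{Ass}

\begin{Ass}\label{as:3}
The modulus satisfies $\sup\omega>2\beta$. The noise $\mu_{iw}(t)$ on each link is measurable, with $\|\mu_{iw}(t)\|\le\nu$ for a known $\nu\ge0$.
\end{Ass}

Let $s_*$ be the least solution of $\omega(s_*)=2\beta$. The distance from follower $i$ to target $j$ is
$$D_{ij}=1+\min\{\dist(i,v):j\in O_v\}.$$

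\begin{Def}\label{def:est}
An $\omega$-estimator is a system
\begin{equation}\label{eq:est}
\dot x_i=f_i\big(t,x_i,(x_w+\mu_{iw})_{w\in N_i},(p_j)_{j\in O_i}\big),\qquad
r_i=h_i\big(t,x_i,(p_j)_{j\in O_i}\big),
\end{equation}
with states of any finite dimension and a fixed initial state. The maps $f_i,h_i$ are continuous, $h_i$ is $1$-Lipschitz in $x_i$, and
\begin{equation}\label{eq:class}
\|f_i(t,\xi)-f_i(t,\xi')\|\le\omega(\|\xi-\xi'\|)\quad\text{for all }t,\xi,\xi'.
\end{equation}
A run consists of admissible target trajectories, admissible noises and an absolutely continuous solution of \eqref{eq:est} on $[0,\infty)$.
\end{Def}

Some bound on the gain of $h_i$ is needed, since otherwise the constant in a H\"older modulus could be changed by rescaling the state. Unit gain is that of the estimator of \cite{zhang},
\begin{equation}\label{eq:zhang}
r_i=\Phi_i+\tilde p_i,\qquad \dot\Phi_i=k_e\sum_{w\in N_i}\pw{r_w-r_i},\qquad\Phi_i(0)=0.
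\end{equation}
Here $\tilde p_i=\frac nm\sum_jp_j/n_j$, where the sum runs over the targets that $i$ observes and $n_j$ is the number of observers of $j$. Thus $\sum_i\tilde p_i=n\bar p$. If $O_i$ is the set of targets observed by $i$ or a neighbor, \eqref{eq:zhang} is an $\omega$-estimator for a constant multiple $\omega$ of $s^{1/\alpha}$. Linear couplings and boundary-layer approximations of the signum are covered in the same way.

\textit{\textbf{Problem 1}:} Find the infimum, over all $\omega$-estimators, of the worst value of $\limsup_{t\to\infty}\|r_i-\bar p\|$ over all runs, and approach it in finite time.

If a follower keeps a prescribed Euclidean distance from $r_i$, its radial enclosing error is at most $\sqrt2\,\|r_i-\bar p\|$. We study the estimator only.

\section{Optimal continuous estimator}

\subsection{Comparison system}

Suppose that two possible trajectories of target $j$ start to separate at full speed at time $-\tau_j\le0$. Their distance is $u_j(t)=2\beta(t+\tau_j)_+$. Take $T\ge\max_j\tau_j$. For nonnegative functions $U=(U_v)$ on $[-T,0]$, one per follower, define
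\begin{equation}\label{eq:K}
(\mathcal KU)_v(t)=\int_{-T}^t\omega\Big(\max\big\{U_v,\ U_w-2\nu\ (w\in N_v),\ u_j\ (j\in O_v)\big\}\Big)\,dt'.
\end{equation}
Put $U^{[0]}=0$ and $U^{[q]}=\mathcal KU^{[q-1]}$. These iterates vanish before $-\max_j\tau_j$, so the choice of $T$ is immaterial.

\begin{lemma}\label{lem:K}
The iterates increase to a continuous fixed point $U^\tau$ of $\mathcal K$. If $\Psi\ge0$ and $\mathcal K\Psi\le\Psi$, then $U^\tau\le\Psi$. Each $U_v^{[q]}(0)$ is continuous and nondecreasing in $\tau$.
\end{lemma}

\begin{proof}
The operator is monotone in $U$ and in $u$. Hence the iterates increase with $q$ and $\tau$, and stay below every such $\Psi$. If $\omega(s)\le c(1+s)$, one such function is $\Psi_v=(1+2\beta T)\mathrm e^{2c(t+T)}$. The limit is therefore bounded. It is a fixed point by monotone convergence, and so it is continuous. Continuity of the iterates in $\tau$ follows by induction from \eqref{eq:mod}.
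\end{proof}

Define
\begin{equation}\label{eq:E}
E_i=\frac12\sup\Big\{\frac{2\beta}m\sum_j\tau_j-U_i^\tau(0)\ :\ \tau\in[0,\infty)^m,\ \tau_j=0\text{ for }j\in O_i\Big\}.
\end{equation}
Taking $\tau=0$ shows that $E_i\ge0$.

When all targets are equally far away, \eqref{eq:E} reduces to a chain. Let $W_1,W_2,\dots$ be the least nonnegative solution on $[0,\infty)$, again obtained by iteration from zero, of
\begin{equation}\label{eq:chain}
\dot W_1=\omega(\max\{W_1,2\beta t\}),\qquad
\dot W_l=\omega(\max\{W_l,W_{l-1}-2\nu\})\quad(l\ge2),\qquad W_l(0)=0.
\end{equation}
Set
$$\epsilon_D=\tfrac12\sup_{t\ge0}\big(2\beta t-W_D(t)\big).$$

\begin{lemma}\label{lem:chain}
We have $W_{l+1}\le W_l$. The numbers $\epsilon_D$ are finite and nondecreasing, and
\begin{equation}\label{eq:avg}
E_i\le\frac1m\sum_{j\in J_i}\epsilon_{D_{ij}}.
\end{equation}
If $O_i=\emptyset$, then $E_i\ge\epsilon_{\min_jD_{ij}}$. In particular, $E_i=\epsilon_D$ if $D_{ij}=D\ge2$ for all $j$.
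\end{lemma}

\begin{proof}
By induction on $q$, the iterates of \eqref{eq:chain} satisfy
$W_{l+1}^{[q]}\le\int_0^t\omega(W_l^{[q-1]})\le W_l^{[q]}$.
This gives both monotonicity claims. By induction on $l$, every $W_l$ tends to infinity. Hence $\dot W_D\ge2\beta$ eventually, and $\epsilon_D$ is finite.

Let $\tau_j=t$ on a nonempty set $S$ of targets and $\tau_j=0$ elsewhere. Put $l(v)=\min_{j\in S}D_{vj}$. All neighbors of $v$ have $l(w)\ge l(v)-1$, with equality for one of them if $l(v)>1$. Since the chain iterates are ordered, induction gives $U_v^{[q]}(\cdot)=W^{[q]}_{l(v)}(\cdot+t)$. Thus $U_i^\tau(0)=W_{l(i)}(t)$.

Taking all targets as $S$ gives the lower bound. For general $\tau$, monotonicity and the case of a single target give
$$U_i^\tau(0)\ge\max_{j}W_{D_{ij}}(\tau_j)\ge\frac1m\sum_{j\in J_i}W_{D_{ij}}(\tau_j),$$
which implies \eqref{eq:avg}.
\end{proof}

\subsection{Exact accuracy}

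The following theorem solves Problem 1.

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item[(a)] For every $\omega$-estimator and every follower $i$, some run has $\limsup_{t\to\infty}\|r_i-\bar p\|\ge E_i$.
\item[(b)] For every $\delta>0$ there is a time-periodic $\omega$-estimator, depending on the network, all of whose runs satisfy
$$\|r_i(t)-\bar p(t)\|\le E_i+\delta\quad\text{for all $i$ and all }t\ge T_1.$$
For this estimator, the finite time $T_1$ depends only on the initial target positions.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Fix $\tau$ as in \eqref{eq:E} and $T\ge\max\{1,\max_j\tau_j\}$. Suppose that a run has been constructed up to some time, which we relabel $-T$. We continue it on $[-T,0]$ in two ways, with
$$p_j^\pm(t)=p_j(-T)\pm\tfrac12u_j(t)\,(1,0),\qquad
\mu_{vw}^\pm=\mp\sat_\nu\big((x_w^+-x_w^-)/2\big).$$
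Both choices are admissible. The two values received from $w$ differ by at most $(\|x_w^+-x_w^-\|-2\nu)_+$.

The pair $X=(x^+,x^-)$ must solve an equation $\dot X=G(t,X)$, where $G$ is continuous and has at most linear growth. Solutions need not be unique, so we select one through the delayed approximations
$$X^\eta(t)=X(-T)+\int_{-T}^{\max\{t-\eta,-T\}}G(t',X^\eta(t'))\,dt'.$$
Consider the inequalities
\begin{equation}\label{eq:pair}
\|x_v^+-x_v^-\|\le U_v^\tau\quad\text{for all }v.
\end{equation}
They hold for $X^\eta$ on $[-T,-T+\eta]$. If they hold up to time $t-\eta$, then \eqref{eq:class} bounds the left side at time $t$ by $(\mathcal KU^\tau)_v(t)=U_v^\tau(t)$. Hence they hold on $[-T,0]$. By Gronwall's inequality and the Arzel\`a--Ascoli theorem, a subsequence of $X^\eta$ converges uniformly to a solution as $\eta\to0$. This solution also satisfies \eqref{eq:pair}.

The targets in $O_i$ move identically in both continuations, so $\|r_i^+(0)-r_i^-(0)\|\le U_i^\tau(0)$. The two centers are $\frac{2\beta}m\sum_j\tau_j$ apart. One continuation therefore ends with an error of at least
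$$\frac12\Big(\frac{2\beta}m\sum_j\tau_j-U_i^\tau(0)\Big).$$
Keep it, and repeat the construction along a maximizing sequence for \eqref{eq:E}. Every round lasts at least one time unit, so this produces the required run.
\end{proof}

For (b), the network tests finitely many guesses for the recent target motion. The evidence against a wrong guess travels at the largest rate allowed by \eqref{eq:K}, while that against a good guess stays small. A coarse tracker lets us take the guesses modulo a lattice, which keeps their number finite.

\begin{proof}[Proof of (b)]
Running estimators side by side preserves Definition~\ref{def:est}, because we use the maximum norm. It is therefore enough to serve one follower $i$ and one coordinate. The contribution of $O_i$ is added directly in $h_i$. Let $J=J_i$, which we may assume nonempty, and let $y=(y_j)_{j\in J}$ collect the chosen coordinate of the other targets. We must estimate
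$$\langle y\rangle=\frac1m\sum_{j\in J}y_j.$$
Note that $|\langle y\rangle|\le\|y\|$. All states start at zero.

\emph{Step 1: coarse tracker.} Choose $\kappa>1$ and $\kappa\beta=K_0<K_1<\dots<K_n$ with $2K_n<\sup\omega$. For $j\in J$, follower $v$ runs
$$\dot c_{vj}=\sat_{K_D}\big(\ell(\hat c-c_{vj})\big),\qquad D=D_{vj}.$$
Here $\hat c=\kappa y_j$ if $D=1$. Otherwise $\hat c$ is the received value of $c_{wj}$ for a fixed neighbor $w$ with $D_{wj}=D-1$. A change of size $s$ in the arguments changes the right side by at most $\min\{2K_n,2\kappa\ell s\}$. By concavity, this is at most $\omega(s)$ if $\ell>0$ is small enough.

The signal followed by $c_{vj}$, without its noise, has speed at most $K_{D-1}$. Their distance thus decreases at rate at least $K_D-K_{D-1}$ whenever it exceeds $\nu+K_n/\ell$. After a time bounded in terms of the initial target positions, $c_i=(c_{ij})_{j\in J}$ satisfies
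\begin{equation}\label{eq:coarse}
\|c_i-\kappa y\|\le C-\kappa,\qquad C:=n(\nu+K_n/\ell)+\kappa.
\end{equation}

\emph{Step 2: constants.} Set $T=C/((\kappa-1)\beta)$ and $P=8\beta T$. There is $Q\ge1$ such that
\begin{equation}\label{eq:depth}
\frac{2\beta}m\sum_j\tau_j-U_i^{[Q]}(0)<2E_i+\delta
\end{equation}
for all $\tau\in[0,T]^m$ that vanish on $O_i$. Indeed, by Lemma~\ref{lem:K}, the subsets where \eqref{eq:depth} holds are open, increase with $Q$, and cover this compact set.

Define $\Lambda_0(s)=s$ and $\Lambda_q(s)=s+5T\omega(\Lambda_{q-1}(s))$. These functions increase with $q$ and tend to zero with $s$. Choose $\eta\in(0,1]$ with $\Lambda_Q(\eta)\le\delta/2$. Put $M=\Lambda_Q(1+P)$, and choose an integer $B$ with $(B-7)T\omega(\eta)\ge M$.

By the Arzel\`a--Ascoli theorem, there is a finite set $Z$ of $\beta$-Lipschitz maps $z:[0,5T]\to\mathbb R^J$ with the following property. Every $\beta$-Lipschitz map on this interval is uniformly within $\eta$ of some $\zeta\in z+P\mathbb Z^J$ with $z\in Z$.

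\emph{Step 3: a bank of tests.} Let $\sigma\in[0,BT)$ be time modulo $BT$. Choose continuous gates $\chi_\pm(\sigma)\in[0,1]$ as follows. The gate $\chi_+$ vanishes outside $(0,5T)$ and equals $1$ on $[T,4T]$. The gate $\chi_-$ vanishes outside $(5T,BT)$ and equals $1$ on $[6T,(B-1)T]$. For $z\in Z$ and $1\le q\le Q$, follower $v$ runs
\begin{equation}\label{eq:bank}
\begin{aligned}
\dot V_v^{z,q}={}&\chi_+\,\omega\Big(\max\big\{0,\ V_v^{z,q-1},\ \hat V_w^{z,q-1}-\nu\ (w\in N_v),\
\dist(y_j-z_j(\sigma),P\mathbb Z)\ (j\in O_v\cap J)\big\}\Big)\\
&-\chi_-\,\omega\big((V_v^{z,q})_+\big).
\end{aligned}
\end{equation}
Hats denote received values, $V^{z,0}=\hat V^{z,0}=0$, and the first term is zero for $\sigma>5T$. The maximum is $1$-Lipschitz in the data and $\chi_++\chi_-\le1$, so \eqref{eq:class} follows from \eqref{eq:mod}. All $V_v^{z,q}$ stay nonnegative, and
\begin{equation}\label{eq:noise}
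V_w^{z,q}-2\nu\le\hat V_w^{z,q}-\nu\le V_w^{z,q}.
\end{equation}

Suppose that the states belonging to $z$ start a period below $s$, and that its lattice distances stay below $s$ for $\sigma\le5T$. Induction on $q$, using the right inequality in \eqref{eq:noise}, gives
\begin{equation}\label{eq:small}
V_v^{z,q}\le\Lambda_q(s)\quad\text{throughout that period.}
\end{equation}
Lattice distances never exceed $P$. Hence, if all states start a period at or below $\eta$, they stay at or below $M$. While $\chi_-=1$, a state above $\eta$ decreases at rate at least $\omega(\eta)$. By the choice of $B$, the next period again starts with all states at most $\eta$. The same conclusion holds if the bank is started from zero in the middle of a period.

\emph{Step 4: readout.} For $\sigma\in[2T,4T]$, define
\begin{equation}\label{eq:read}
g=E_i+\inf_{z\in Z,\ \zeta\in z+P\mathbb Z^J}
\Big[\langle\zeta(\sigma)\rangle+\max\big\{V_i^{z,Q},\ \|c_i-\kappa\zeta(\sigma)\|-C\big\}\Big].
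\end{equation}
The infimum is finite because $\kappa>1$. It is $1$-Lipschitz in the state of follower $i$, and Lipschitz in $\sigma$. We claim that
\begin{equation}\label{eq:claim}
|g-\langle y\rangle|\le E_i+\delta
\end{equation}
for $\sigma\in[2T,4T]$ in every full period, once \eqref{eq:coarse} holds.

First take $\zeta$ within $\eta$ of $y$ on the first $5T$ units of the period. Then $\|c_i-\kappa\zeta\|\le C$ by \eqref{eq:coarse}, and $V_i^{z,Q}\le\delta/2$ by \eqref{eq:small}. As $\eta\le\delta/2$, we get $g\le\langle y\rangle+E_i+\delta$.

For the other direction, take any $z,\zeta$ and let $d=\|y-\zeta\|$ at the current time. If $d\ge2\beta T=2C/(\kappa-1)$, then
$$\|c_i-\kappa\zeta\|-C\ge\kappa d-2C\ge d,$$
so the bracket in \eqref{eq:read} is at least $\langle y\rangle$.

If $d<2\beta T$, put $\tau_j=|y_j-\zeta_j|/(2\beta)\le T$ for $j\in J$, and $\tau_j=0$ otherwise. Relabel the current time as $0$. On $[-T,0]$ we have $\chi_+=1$, $\chi_-=0$, and
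$$u_j\le|y_j-\zeta_j|\le4\beta T=P/2\qquad(j\in J).$$
The lattice distance in \eqref{eq:bank} therefore equals $|y_j-\zeta_j|$ and is at least $u_j$. Induction on $q$, using the left inequality in \eqref{eq:noise}, gives $V_v^{z,q}\ge U_v^{[q]}$ on $[-T,0]$. By \eqref{eq:depth}, the bracket is at least
$$\langle y\rangle-\frac{2\beta}m\sum_j\tau_j+U_i^{[Q]}(0)\ge\langle y\rangle-2E_i-\delta.$$
This proves \eqref{eq:claim}.

\emph{Step 5: covering all times.} Run $B$ copies of the bank, with clocks shifted by $0,T,\dots,(B-1)T$. Weight the readout of each copy by $(1-|\sigma-3T|/T)_+$, evaluated at its own clock. The weights are continuous, sum to one, and vanish outside $[2T,4T]$. The weighted sum is thus continuous and $1$-Lipschitz in the state. It satisfies \eqref{eq:claim} at all times $t\ge BT$ at which \eqref{eq:coarse} holds.
\end{proof}

\section{Dependence on the network}

\subsection{Distance and noise}

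We now evaluate $E_i$. Define
$$b_q=\max\{2^{-q}s_*,2\nu\},\qquad S_i=\frac\beta m\sum_{j\in J_i}\sum_{q=1}^{D_{ij}}\theta(b_q).$$
The next theorem says that the $q$th hop away from a follower acts like a delay of order $\theta(b_q)$.

\begin{theorem}\label{th:law}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $0\le\nu\le s_*/4$. Then
$$\tfrac13S_i-\tfrac12s_*\le E_i\le3S_i+\tfrac14s_*.$$
\end{theorem}

\begin{proof}
For the upper bound, fix $D$. Put $t_0=b_D/(2\beta)$ and $t_l=t_{l-1}+3\theta(b_{D-l+1})$ for $1\le l\le D$. By induction in \eqref{eq:chain}, we have $\dot W_l\ge\omega(b_{D-l+1})$ after $t_{l-1}$, and hence
$$W_l\ge3b_{D-l+1}\ge b_{D-l}+2\nu\quad\text{after }t_l.$$
After $t_D$ we have $W_D\ge b_0=s_*$, so $\dot W_D\ge2\beta$. Therefore
$\epsilon_D\le\beta t_D\le s_*/4+3\beta\sum_{q=1}^D\theta(b_q)$, and \eqref{eq:avg} applies.

For the lower bound, we may assume $J_i\ne\emptyset$. Solve
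$$\dot\psi=\frac{2\psi}{\theta(\max\{\psi,2\nu\})},\qquad\psi(0)=s_*,$$
backward in time. For $j\in J_i$, define $\tau_j$ by $\psi(-\tau_j)=2^{-D_{ij}}s_*$. Put $\tau_j=0$ on $O_i$ and $T=\max_j\tau_j$. Splitting the integral into dyadic intervals gives
\begin{equation}\label{eq:tau}
\tau_j=\int_{2^{-D_{ij}}s_*}^{s_*}\frac{\theta(\max\{s,2\nu\})}{2s}\,ds\ge\frac{\ln2}2\sum_{q=1}^{D_{ij}}\theta(b_q)\qquad(j\in J_i).
\end{equation}
Let $A_v=2^{\dist(v,i)}\psi$ and $\Psi_v=(A_v-2\nu)_+$. We use three facts.
\begin{itemize}
\item For $w\in N_v$ we have $A_w\le2A_v$, and so $\Psi_w-2\nu\le2\Psi_v$.
\item Where $A_v\ge2\nu$, monotonicity of $\theta$ gives $\dot A_v\ge2A_v/\theta(A_v)=2\omega(A_v)\ge\omega(2A_v)$.
\item If $j\in O_v\cap J_i$ and $t\ge-\tau_j$, then $A_v\ge s_*/2\ge2\nu$. Thus $\dot A_v\ge2\beta$ and $u_j\le A_v$ there.
\end{itemize}
Consequently, the maximum in \eqref{eq:K}, evaluated at $\Psi$, is zero where $A_v<2\nu$ and at most $2A_v$ elsewhere. The integrand is at most $\dot\Psi_v$ almost everywhere, so $\mathcal K\Psi\le\Psi$. Lemma~\ref{lem:K} gives $U_i^\tau(0)\le s_*$. Insert this and \eqref{eq:tau} into \eqref{eq:E}, and use $(\ln2)/2>1/3$.
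\end{proof}

For example, let $\nu=0$ and $\omega(s)=ks\ln(1/s)$ near zero. Then $\theta(b_q)$ has order $1/q$, and $\epsilon_D$ has order $\ln D$ as $D\to\infty$.

\subsection{Sharp constants without noise}

\begin{theorem}\label{th:sup}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $\nu=0$. The supremum of $E_i$ over all networks, observation sets and followers is
\begin{equation}\label{eq:sup}
\lim_{D\to\infty}\epsilon_D=\frac12\int_0^{s_*}\Big(\frac{2\beta}{\omega(s)}-1\Big)ds.
\end{equation}
It is finite if and only if $\int_0^1ds/\omega(s)<\infty$. For $\omega(s)=ks$,
\begin{equation}\label{eq:lin}
\frac\beta k\Big(\frac D{\mathrm e}-1\Big)\le\epsilon_D\le\frac\beta k(D!)^{1/D},
\qquad\text{so that}\qquad\epsilon_D\sim\frac{\beta D}{\mathrm ek}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:chain} bounds every $E_i$ by $\lim_D\epsilon_D$. Paths with all targets at one end approach this bound. Since $\nu=0$, we have $\dot W_l=\omega(W_{l-1})$ for $l\ge2$. The decreasing limit $W$ of the $W_l$ therefore solves $\dot W=\omega(W)$, $W(0)=0$. Exchanging two suprema gives
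$$\lim_D\epsilon_D=\tfrac12\sup_t\big(2\beta t-W(t)\big).$$

If $\int_0^1ds/\omega(s)=\infty$, then $W=0$ by Lemma~\ref{lem:osg}, and both sides of \eqref{eq:sup} are infinite. Otherwise put $\Gamma(a)=\int_0^ads/\omega(s)$. Each $W_l$ is positive for $t>0$ and satisfies $\dot W_l\ge\omega(W_l)$, so $\Gamma(W_l(t))\ge t$. Hence $W(t)>0$ for $t>0$, and separation of variables gives $\Gamma(W(t))=t$. The limit equals $\frac12\sup_{a\ge0}(2\beta\Gamma(a)-a)$. This supremum is attained at $a=s_*$, which proves \eqref{eq:sup}.

For $\omega(s)=ks$, we have $2\beta kt\le\dot W_1\le k(W_1+2\beta t)$. Repeated integration yields
$$\frac{(kt)^{D+1}}{(D+1)!}\le\frac k{2\beta}W_D(t)\le\sum_{q>D}\frac{(kt)^q}{q!}.$$
The function $a-a^{D+1}/(D+1)!$ is largest at $a=(D!)^{1/D}$, which gives the upper bound in \eqref{eq:lin}. At $kt=D/\mathrm e$, the series is at most
$\sum_{q>D}(D/q)^q\le\sum_{q>D}\mathrm e^{D-q}<1$.
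This gives the lower bound, and Stirling's formula gives the asymptotics.
\end{proof}

\begin{corollary}\label{cor:pow}
Let Assumptions~\ref{as:1}--\ref{as:3} hold with $\omega(s)=ks^{1/\alpha}$ and $\alpha>1$, so that $s_*=(2\beta/k)^\alpha$. Let $O_i=\emptyset$. If $\nu=0$, then
\begin{equation}\label{eq:pow}
\frac1{2(\alpha+1)}\Big(\frac{2\beta}k\Big)^\alpha\le E_i\le\frac1{2(\alpha-1)}\Big(\frac{2\beta}k\Big)^\alpha,
\end{equation}
and the right side is the supremum over all networks. If $0\le\nu\le s_*/4$, then $E_i$ lies between two positive multiples, depending only on $\alpha$, of
$$\Big(\frac{2\beta}k\Big)^\alpha+\frac\beta k\,\nu^{1-1/\alpha}\,\bar D_i,\qquad\bar D_i=\frac1m\sum_jD_{ij}.$$
\end{corollary}

\begin{proof}
The right side of \eqref{eq:pow} is the integral \eqref{eq:sup}. Up to $t_*=s_*/(2\beta)$, the iterates defining $W_1$ stay at or below $2\beta t$. Thus $W_1(t_*)=\int_0^{t_*}\omega(2\beta t)\,dt=\alpha s_*/(\alpha+1)$. It follows that $E_i\ge\epsilon_1\ge s_*/(2\alpha+2)$, for every $\nu$.

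Put $R=\beta\bar D_i(2\nu)^{1-1/\alpha}/k$. Since $\theta(s)=s^{1-1/\alpha}/k$,
$$R\le S_i\le R+\frac{s_*}2\sum_{q\ge1}2^{-q(1-1/\alpha)}.$$
Theorem~\ref{th:law} gives the required upper bound. It also gives $R/3\le E_i+s_*/2\le(\alpha+2)E_i$, which completes the lower bound.
\end{proof}

Thus, with a fractional power and noiseless links, an arbitrarily long network costs at most the factor $(\alpha+1)/(\alpha-1)$ over a short one. Any positive noise level in the stated range restores linear growth in the distance, for every estimator in the class.

\section{Fractional-power estimator design}

We first compare \eqref{eq:zhang} with these limits. The proof of \cite[Theorem~3]{zhang} gives the threshold $((\eta+2n\beta)/(nk_e))^\alpha$ for an arbitrary $\eta>0$. The following example contradicts that value for small $\eta$. It does not contradict the qualitative statement that some adjustable threshold exists.

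\begin{theorem}\label{th:path}
Let $\nu=0$ and let the followers form the path $1,2,\dots,n$. Suppose that only follower $1$ observes the targets, and that they all move with velocity $(\beta,0)$. Then \eqref{eq:zhang} satisfies
\begin{equation}\label{eq:path}
\lim_{t\to\infty}\|r_1-\bar p\|=\Big(\frac\beta{k_e}\Big)^\alpha\frac1n\sum_{q=0}^{n-1}q^{\alpha+1}.
\end{equation}
This exceeds $(2\beta/k_e)^\alpha$ for every $n\ge4$, and has order $n^{\alpha+1}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $d_i$ be the first coordinate of $r_i-\bar p$. Then $\sum_id_i=0$ and $\dot d=-\nabla H(d)$, where
$$H(d)=\frac{k_e}{1+1/\alpha}\sum_{l=1}^{n-1}|d_l-d_{l+1}|^{1+1/\alpha}-\beta\Big(nd_1-\sum_id_i\Big).$$
On the zero-sum subspace, $H$ is continuously differentiable, strictly convex and coercive. Hence $d$ converges to its unique critical point there. Summing the equilibrium equations over $i>l$ gives $k_e\pw{d_l-d_{l+1}}=(n-l)\beta$. Since $nd_1=\sum_l(n-l)(d_l-d_{l+1})$, the limit of $d_1$ is the right side of \eqref{eq:path}. The second coordinate tends to zero by the same argument with $\beta=0$.

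The average in \eqref{eq:path} increases with $n$. For $n=4$ it equals $(1+2^{\alpha+1}+3^{\alpha+1})/4>2^\alpha$.
\end{proof}

Theorem~\ref{th:law} suggests a remedy. The delay $\theta(s)$ is small at small amplitudes, so the followers should average a reduced signal and amplify the result locally. Let
$$L=\Big\lceil\frac{3\alpha+2}{\alpha-1}\log_2(2n)\Big\rceil,$$
and consider, with zero initial states,
\begin{equation}\label{eq:new}
\left\{\begin{aligned}
&\xi_{i,0}=\Phi_i+2^{-L}\tilde p_i,\qquad
\dot\Phi_i=\frac k{2n}\sum_{w\in N_i}\pw{\frac{\xi_{w,0}-\xi_{i,0}}2},\\
&\dot\xi_{i,l}=\frac k2\pw{\frac{2\xi_{i,l-1}-\xi_{i,l}}3}\quad(1\le l\le L),\qquad r_i=\xi_{i,L}.
\end{aligned}\right.
\end{equation}
Like \eqref{eq:zhang}, this estimator transmits one planar vector per follower. It needs no clock, and no information that \eqref{eq:zhang} does not use.

\begin{theorem}\label{th:small}
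Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $\nu=0$ and $\alpha>1$. With the same sets $O_i$ as for \eqref{eq:zhang}, system \eqref{eq:new} is an $\omega$-estimator for $\omega(s)=ks^{1/\alpha}$. Every run satisfies, after a finite time,
$$\|r_i-\bar p\|\le\frac4{1-2^{1-\alpha}}\Big(\frac{2\beta}k\Big)^\alpha\quad\text{for all }i.$$
\end{theorem}

\begin{proof}
Change all states and target positions by at most $s$. Since $2^L\ge n$, each $\xi_{i,0}$ changes by at most $2s$. So does every argument of $\pw{\cdot}$ in \eqref{eq:new}. Now \eqref{eq:pw} gives \eqref{eq:class}.

Work in one coordinate. Put $\lambda_l=2^{l-L}$ and $d_{i,l}=\xi_{i,l}-\lambda_l\bar p$. We have $\sum_id_{i,0}=0$ and $\sum_i|\dot{\tilde p}_i|\le n\beta$. If $M=\max_i|d_{i,0}|$, then the values $d_{i,0}$ differ by at least $M/n$ across some edge. Therefore
$$\frac d{dt}\,\frac12\sum_id_{i,0}^2\le-\frac{kM}{2n^2}\Big(\frac M{2n}\Big)^{1/\alpha}+\lambda_0n\beta M.$$
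Let $M_0=2n(2n^3\lambda_0)^\alpha s_*$. The right side is at most $-\lambda_0n\beta M_0$ when $M\ge M_0$, and in particular when $\sum_id_{i,0}^2\ge nM_0^2$. After a finite time, we thus have
$$M\le\sqrt n\,M_0\le(2n)^{3\alpha+2}\lambda_0^\alpha s_*\le\lambda_0s_*,$$
where the last step uses the choice of $L$.

For $l\ge1$,
$$\dot d_{i,l}=\frac k2\pw{\frac{2d_{i,l-1}-d_{i,l}}3}-\lambda_l\dot{\bar p}.$$
Since $\frac k2(\lambda_l^\alpha s_*)^{1/\alpha}=\lambda_l\beta$, the quantity $|d_{i,l}|$ decreases at a rate bounded away from zero whenever it exceeds $2|d_{i,l-1}|+3\lambda_l^\alpha s_*$ by a fixed margin. Hence
$$\limsup_{t\to\infty}\frac{|d_{i,l}|}{\lambda_l}\le\limsup_{t\to\infty}\frac{|d_{i,l-1}|}{\lambda_{l-1}}+3\lambda_l^{\alpha-1}s_*.$$
Summing over $l$ gives
$$\limsup_{t\to\infty}|d_{i,L}|\le s_*+\frac{3s_*}{1-2^{1-\alpha}}<\frac{4s_*}{1-2^{1-\alpha}}.$$
The last inequality is strict, so the stated bound holds after a finite time.
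\end{proof}

By Corollary~\ref{cor:pow}, for a follower with $O_i=\emptyset$ this bound is optimal up to a factor depending only on $\alpha$. The price is sensitivity to noise, because the messages are scaled by $2^{-L}$. The same corollary shows that no estimator with this modulus can keep a network-independent error at a fixed positive noise level.

\section{Numerical example}

We evaluate the formulas at the parameters used in \cite{zhang}, namely $\beta=\sqrt5/2$, $k=k_e=6$ and $\alpha=7/3$. The threshold reported there is $s_*\approx0.09995$. Table~\ref{tab:1} concerns the noiseless paths of Theorem~\ref{th:path}, not the topology simulated in \cite{zhang}. Its entries are values of the proved expressions, not simulation results.

\begin{table}[htbp]
\centering
\caption{Steady estimation errors on a path of $n$ followers}
\label{tab:1}
\begin{tabular}{lcccc}
\hline
$n$ & 4 & 6 & 8 & 10\\ \hline
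Estimator \eqref{eq:zhang}, limit at follower 1 & 0.248 & 1.21 & 3.51 & 7.84\\
Estimator \eqref{eq:new}, upper bound & 0.663 & 0.663 & 0.663 & 0.663\\
Optimal accuracy, upper bound \eqref{eq:sup} & 0.0375 & 0.0375 & 0.0375 & 0.0375\\ \hline
\end{tabular}
\end{table}

For a follower with $O_i=\emptyset$, no estimator with modulus $6s^{3/7}$ can guarantee an error below $0.15\,s_*\approx0.015$, on any network.

\section{Conclusion}

We have found the exact optimal accuracy, in the maximum norm, of center estimators with a prescribed modulus of continuity and output gain at most one on fixed connected undirected networks. Without noise, this accuracy is bounded independently of the network exactly when Osgood's uniqueness condition fails. Fractional powers therefore do permit the network-independent order sought in \cite{zhang}. The estimator proposed there does not achieve it, but a logarithmic number of additional local states suffices. We have not determined the exact optimum for the Euclidean error, which lies between $E_i$ and $\sqrt2E_i$, or the state dimension needed to approach $E_i$.

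\begin{thebibliography}{99}
\bibitem{chen2010} F. Chen, W. Ren, and Y. Cao, ``Surrounding control in cooperative agent networks,'' \emph{Syst. Control Lett.}, vol. 59, 2010.
\bibitem{kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus: the problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol. 39, 2019. arXiv:1803.04628.
\bibitem{chen2012} F. Chen, Y. Cao, and W. Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{shi} Y. J. Shi, R. Li, and K. L. Teo, ``Cooperative enclosing control for multiple moving targets by a group of agents,'' \emph{Int. J. Control}, vol. 88, 2015.
\bibitem{edcho} R. Aldana-L\'opez, R. Arag\"u\'es, and C. Sag\"u\'es, ``EDCHO: High order exact dynamic consensus,'' \emph{Automatica}, vol. 131, 2021. arXiv:2202.03012.
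\bibitem{zhang} L. Zhang, ``Finite-time enclosing control for multiple moving targets: a continuous estimator approach,'' arXiv:2202.00347, 2022.
\bibitem{wang} L. Wang and F. Xiao, ``Finite-time consensus problems for networks of dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.
\bibitem{monnoyer} C. Monnoyer de Galland and J. M. Hendrickx, ``Fundamental performance limitations for average consensus in open multi-agent systems,'' arXiv:2004.06533, 2020.
\bibitem{micchelli} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
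\bibitem{seeber} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' arXiv:2111.12638, 2021.
\bibitem{lieb} E. H. Lieb and D. W. Robinson, ``The finite group velocity of quantum spin systems,'' \emph{Commun. Math. Phys.}, vol. 28, 1972.
\bibitem{osgood} W. F. Osgood, ``Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung,'' \emph{Monatsh. Math. Phys.}, vol. 9, 1898.
\bibitem{morse} A. S. Morse, ``Supervisory control of families of linear set-point controllers, Part I: Exact matching,'' \emph{IEEE Trans. Autom. Control}, vol. 41, 1996.
\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.
\end{thebibliography}

\end{document}
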